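\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}

\title[The Cost of Sharing an Energy Constraint]{The Cost of Sharing an Interval-Wise Energy Constraint:\\ Independent Linear Plants under Any Fixed Communication Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several independent linear plants with Gaussian or lighter-tailed noise share one battery for $N$ steps, and their total input energy is limited on every sample path. We determine the optimal quadratic cost up to an additive constant, uniformly over all communication schedules fixed in advance. The excess over the cost with an average power constraint is an explicit sum, in which each disturbance is charged in inverse proportion to the weighted number of inputs that can learn of it. We assume that the budget binds, that each agent's consumption responds to the price of energy, and that each agent's share exceeds a critical rate, which is zero for plants with no eigenvalue outside the unit circle. Outside degenerate cases, order $\log^2N$ scheduled meetings are then necessary and sufficient to come within a constant of the centralized optimum. For unstable plants with symmetric noise that excites the fastest modes, we also find the critical rate exactly, provided that the noise is light-tailed or the unstable eigenvalues have a common modulus.
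\end{abstract}

\maketitle

\section{INTRODUCTION}

We study a group of controllers that must live on one battery until it can be recharged. Arvelo and Martins \cite{AM} call such a limit an interval-wise total energy constraint (ITEC). They ask how the energy should be allocated over time, and give a receding horizon strategy for one deterministic system. They name stochastic systems with imperfect state information, and decentralized control, as the next problems. We take up both for linear plants. The difficulty is that the ITEC must hold on every sample path, although no agent knows what the others are spending.

When energy is limited only in expectation, a constant Lagrange multiplier leads back to linear-quadratic control \cite{Gattami}. Without constraints, partially nested Gaussian teams have linear optimal strategies \cite{HoChu}, which can be computed for networks with delays \cite{LL}. A pathwise constraint rules out linear strategies and couples all agents at all times. Dynamic programs exist when the agents share part of their histories \cite{NMT}, and stabilizing controllers exist for hard input bounds \cite{Hok}, but neither gives the optimal cost explicitly.

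Our main result, Theorem \ref{main}, is the formula
\[
J_N^*=N\bar J+\sum_{i,k}\frac{\sigma_i^2}{2V_i(k)}+O(1).
\]
It holds for independent plants under Assumption \ref{asm}, uniformly over all communication patterns fixed in advance. Here $\bar J$ is the cost per step under an average power constraint, and $\sigma_i^2$ is the variance of the energy demand that one disturbance creates at agent $i$. The number $V_i(k)$ is a weighted count of the inputs, of all agents, that may depend on the disturbance of agent $i$ at time $k$. The lower bound covers all nonlinear strategies. The upper bound is attained when each agent announces a single running sum. It follows that, outside degenerate cases, order $\log^2N$ meetings are needed to match a centralized controller up to a constant. That many suffice if they are spaced geometrically, whereas equal spacing needs order $N$.

The closest work we know concerns one decision maker who allocates a resource to independent arrivals. There the loss is of order $\log N$ \cite{Lueker,Bray}, and Jasin \cite{Jasin} attains this order by spreading each demand surprise over the remaining periods. We use that idea, together with proportional risk sharing \cite{Wilson} and the grouping of disturbances according to who knows them \cite{LL}. To our knowledge, no earlier result gives the optimal cost of a decentralized control problem with a pathwise budget to within a constant.

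An unstable plant needs a minimum energy rate, which appears in Assumption \ref{asm}. Theorem \ref{crit} computes it for symmetric noise that excites the fastest modes, when the noise is light-tailed or there is a single unstable modulus. For limits on average power, see \cite{BMF,CK}. Our formula is built from risk-sensitive control \cite{Jacobson}, whose relation to the tails of the cost is studied in \cite{CKL}. Its strategy gives priority to faster modes, as Sahai and Mitter \cite{SM} do for noisy channels.

Section \ref{secprob} formulates the problem, and section \ref{secprice} introduces prices and the critical rate. Section \ref{secmain} contains the strategy, the main theorem and its consequences. Section \ref{seccrit} treats unstable plants, section \ref{secex} gives examples, and section \ref{seccon} concludes. The lemmas are proved in the appendix.

\section{PROBLEM STATEMENT}\label{secprob}

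Consider one constrained interval $0\le k<N$ and agents $i=1,\dots,M$ with
\[
x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k),\qquad x_i(0)=0 .
\]
Each pair $(A_i,B_i)$ is controllable, and all the $w_i(k)$ are independent. For each $i$ they have a common law with mean zero and covariance $W_i$. This law is either Gaussian or \emph{light-tailed}, meaning that $\E e^{s|w_i|^2}<\infty$ for every $s$. Bounded noise is light-tailed. The ITEC is
\begin{equation}\label{itec}
\sum_{i=1}^M\sum_{k=0}^{N-1}|u_i(k)|^2\le NP\quad\text{almost surely.}
\end{equation}

\begin{mydef}
A communication pattern is a family of integers $t_{ij}(k)\in\{k+1,\dots,N\}$, nondecreasing in $k$, with $t_{ii}(k)=k+1$. A strategy is admissible if it satisfies \eqref{itec} and each $u_j(t)$ is a measurable function of those $w_i(k)$ for which $t_{ij}(k)\le t$.
\end{mydef}

Thus agent $j$ learns $w_i(k)$ at time $t_{ij}(k)$, and the value $N$ means never. Every prearranged schedule of messages defines a pattern: $t_{ij}(k)$ is the earliest arrival at $j$ of a chain of messages that leaves $i$ at time $k+1$ or later. We seek
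\[
J_N^*=\inf\ \E\sum_{i=1}^M\sum_{k=1}^N\big(|x_i(k)|^2+|u_i(k-1)|^2\big)
\]
over admissible strategies.

The model covers Gaussian plants with noisy local measurements, when each Kalman filter starts in steady state with estimate zero. The estimate then obeys the same recursion, with the innovation term as $w_i(k)$. The estimation error is independent of the innovations received so far, so it adds a constant to the cost of every step.

We write $T_k=N-k$ and $\|Z\|_q=(\E|Z|^q)^{1/q}$, where $q\ge2$ is arbitrary. The positive constants $C,c$ and the constants in $O(\cdot)$ may depend on the plants, $M$, $P$ and $q$. They never depend on $N$, on $k$ or on the pattern.

\section{ENERGY PRICES AND THE CRITICAL RATE}\label{secprice}

Fix an agent and drop its index. For a price $\nu\ge0$, let $S(\nu)$ be the stabilizing solution of the Riccati equation with state weight $I$ and input weight $(1+\nu)I$. Let $K(\nu)$ be the optimal gain, $F(\nu)=A+BK(\nu)$ and $d(\nu)=\tr(S(\nu)W)$. With $x^+=Ax+Bu+w$ and $v=u-K(\nu)x$, completion of squares gives
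\begin{multline}\label{ric}
|x|^2+(1+\nu)|u|^2+\E\,x^{+\top}S(\nu)x^+\\
=x^\top S(\nu)x+d(\nu)+v^\top\big((1+\nu)I+B^\top S(\nu)B\big)v .
\end{multline}
These objects are smooth in $\nu$, and $D(\nu)=S'(\nu)$ solves $D=K^\top K+F^\top DF$. Hence $p(\nu)=d'(\nu)=\tr(D(\nu)W)$ is the mean power drawn at price $\nu$.

\begin{mydef}
Let $J(T,b,x)$ be the optimal cost of one agent acting alone for $T$ steps, from state $x$, with almost sure energy budget $b$. Its critical rate is
\[
P^c=\inf\{P>0:\ T^{-1}\log(1+J(T,PT,0))\to0\}.
\]
\end{mydef}

The function $J$ is convex in $x$ and nonincreasing in $b$, and dynamic programming provides an optimal policy. If $A$ has no eigenvalue outside the unit circle, the zero input has polynomial cost, so $P^c=0$.

\begin{asm}\label{asm}
There is $\nu_*>0$ such that the shares $P_i=p_i(\nu_*)$ add up to $P$. For every $i$, we have $\gamma_i:=-p_i'(\nu_*)>0$ and $P_i>P_i^c$.
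\end{asm}

From now on $K,F,D$ without an argument are evaluated at $\nu_*$. For each agent define the reference trajectory $\bar x_{k+1}=F\bar x_k+w_k$, $\bar x_0=0$, and put $\chi_k=\bar x_k^\top D\bar x_k$. The \emph{demand surprise} is the martingale difference
\begin{equation}\label{surprise}
m_k=|K\bar x_k|^2-p(\nu_*)+\chi_{k+1}-\chi_k=2w_k^\top DF\bar x_k+w_k^\top Dw_k-p(\nu_*).
\end{equation}
With $\Sigma=F\Sigma F^\top+W$, its variance converges geometrically to
\[
\sigma^2=4\tr(DWDF\Sigma F^\top)+\operatorname{Var}(w^\top Dw).
\]
Restoring the indices, set
\[
\bar J=\sum_id_i(\nu_*)-\nu_*P,\qquad V_i(k)=\sum_j\gamma_j\big(N-t_{ij}(k)\big),\qquad \Gamma=\sum_i\sum_{k=0}^{N-2}\frac{\sigma_i^2}{2V_i(k)} .
\]
Note that $\gamma_iT_{k+1}\le V_i(k)\le CT_{k+1}$.

\section{DECENTRALIZED ENERGY ALLOCATION}\label{secmain}

Each agent keeps an energy account and divides its balance evenly over the remaining horizon. After a surprise, it credits itself at once with energy that the others will give up when the news reaches them. These transfers are capped, so every agent can honor claims of which it has not yet heard.

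There are three parameters. Choose $\epsilon\le1/2$ so small that, for every $j$:
\begin{itemize}
\item $P_j-3\epsilon>P_j^c$;
\item $p_j$ has a smooth positive inverse on $I_j=[P_j-2\epsilon,P_j+2\epsilon]$;
\item the matrices $F_j(\nu)$, $\nu\in p_j^{-1}(I_j)$, contract a common norm by a factor $\mu<1$.
\end{itemize}
Next choose $\delta\in(0,1)$ small, in particular with $[\nu_*-M\delta,\nu_*+M\delta]\subset p_j^{-1}(I_j)$ for all $j$. Finally choose an integer $\ell$ large. The proofs impose finitely many further conditions on $\delta$ and $\ell$, none involving $N$ or the pattern. Put $N'=N-\ell$; we may assume $N'>0$.

\begin{alg}\label{algo}{\bf Strategy of agent $j$}
\begin{enumerate}
\item Set $b_0=NP_j$.
\item On observing $w_j(k)$, clip $m_k$ to $[-T_k^{1/4},T_k^{1/4}]$ and subtract the conditional mean of the result given the earlier $w_j$'s. Call this $\hat m_k$. If $k<N'$ and $|\sum_{l<k}\Delta_j(l)|\le\delta/2$, announce $\Delta_j(k)=\hat m_k/V_j(k)$. Otherwise announce $\Delta_j(k)=0$.
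\item Let $\eta_k$ be the sum of the $\Delta_i(l)$ with $i\ne j$ and $t_{ij}(l)=k+1$. Update
\[
b_{k+1}=b_k-|u_j(k)|^2+y_k,\qquad y_k=\big(V_j(k)-\gamma_jT_{k+1}\big)\Delta_j(k)-\gamma_jT_{k+1}\eta_k .
\]
\item Put $\pi_k=b_k/T_k$. Let $\tau$ be the first $k\ge1$ at which $k=N'$, or $|\pi_k-P_j|>\epsilon$, or $|w_j(k-1)|^2>\delta T_k$. For $k<\tau$ apply $u_j(k)=K_j(p_j^{-1}(\pi_k))x_j(k)$.
\item From time $\tau$ on, follow an optimal policy for $J_j(T_\tau,(P_j-3\epsilon)T_\tau,x_j(\tau))$. Steps 2 and 3 continue.
\end{enumerate}
\end{alg}

\begin{thm}\label{main}
Under Assumption \ref{asm} there is a constant $C$ such that, for every $N$ and every communication pattern,
\[
|J_N^*-N\bar J-\Gamma|\le C .
\]
Algorithm \ref{algo} is admissible, costs at most $N\bar J+\Gamma+C$, and satisfies $\E|x_i(k)|^2\le C$ for all $i$ and $k$.
\end{thm}

The announcements serve in both halves of the proof: they are the transfers of the algorithm, and their sum is a random Lagrange multiplier for \eqref{itec}. We need three lemmas. When an agent $j$ is fixed we omit its index, write time as a subscript, and let $\F_k$ be its information at time $k$. We also put $X_k=\sum_{l<k}\mu^{k-1-l}|w_l|$, so that $|\bar x_k|\le CX_k$ and $\E e^{cX_k^2}\le C$.

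\begin{lem}\label{ann}
Each $\Delta_i$ is a martingale difference sequence for the noise of agent $i$, and its partial sums lie in $[-\delta,\delta]$. With constants independent of $\ell$, for $k<N'$ and every fixed set $\mathcal I$ of times,
\[
|\Delta_i(k)|\le CT_k^{-3/4},\quad \|V_i(k)\Delta_i(k)-m_i(k)\|_q\le \frac C{T_k},\quad \Big\|\sum_{l\in\mathcal I}\Delta_i(l)\Big\|_q^2\le C\sum_{l\in\mathcal I}T_l^{-2}.
\]
Both $\sum_{i,k}V_i(k)\E\Delta_i(k)^2$ and $\sum_{i,k}\E[m_i(k)\Delta_i(k)]$ equal $2\Gamma+O(1)$.
\end{lem}

Let $\beta_k$ be the sum of $T_l^{-3/2}$ over the pairs $(i,l)$, $l<N'$, that make up $\eta_k$. These pairs have $l\le k$. Since the agents are independent and the pattern is monotone, Lemma \ref{ann} gives
\begin{equation}\label{news}
\begin{gathered}
\E[\eta_k\mid\F_k,w_k]=0,\qquad \E[\eta_k^2\mid\F_k,w_k]\le C\beta_k,\\
\|\eta_k\|_q^2\le C\beta_kT_k^{-1/2},\qquad \sum_k\beta_k\le C\ell^{-1/2}.
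\end{gathered}
\end{equation}

\begin{lem}\label{conc}
Under Algorithm \ref{algo}, $\pi_k\in I_j$ and $|x_k|\le CX_k$ for $k\le\tau$. For $k<\tau$ we have $|x_k|^2\le C\delta T_k$, with $C$ independent of $\delta$. For $k\le N'$ and $0<t\le1$,
\[
\Pr(\tau\ge k,\ |\pi_k-P_j|>t)\le Ce^{-ct^2T_k}.
\]
\end{lem}

\begin{lem}\label{fall}
For one agent and $P'>P^c$ there is $\delta_0>0$ such that, uniformly in $|x|^2\le\delta_0T$:
\begin{enumerate}
\item[(a)] $J(T,P'T,x)\le e^{o(T)}$;
\item[(b)] for each fixed $\delta>0$, $\ \E[J(T,P'T,x+w);\,|w|^2>\delta T]\le Ce^{-cT}$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Lower bound.} Let $\nu_\infty=\nu_*+\sum_{i,k}\Delta_i(k)$. It is positive and has mean $\nu_*$. Multiplying \eqref{itec} by $\nu_\infty$ shows that any admissible strategy costs at least $\sum_j\mathcal L_j-\nu_*NP$, where
\[
\mathcal L_j=\E\sum_{k=1}^N\big(|x_j(k)|^2+(1+\nu_\infty)|u_j(k-1)|^2\big).
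\]
Fix $j$. For $k<N'$ put
\[
\nu_k=\E[\nu_\infty\mid\F_k]=\nu_*+\sum_{(i,l):\,t_{ij}(l)\le k}\Delta_i(l),
\]
and put $\nu_{N'}=\nu_\infty$. In this half of the proof we add to $\eta_{N'-1}$ all announcements not yet received, which preserves \eqref{news}. Then $\nu_{k+1}-\nu_k=\Delta_k+\eta_k$ and $\|\nu_k-\nu_*\|_q\le CT_k^{-1/2}$.

For $k<N'$ we may replace $\nu_\infty|u_k|^2$ by $\nu_k|u_k|^2$ in $\mathcal L_j$. The remaining $\ell$ steps form an unconstrained problem whose price $\nu_\infty$ is determined by earlier noise. Finite horizon Riccati matrices increase to $S(\nu)$, uniformly on compact sets of prices. So these steps, together with $|x_{N'}|^2$, contribute at least $\E x_{N'}^\top S(\nu_{N'})x_{N'}-\epsilon_\ell\E|x_{N'}|^2$, where $\epsilon_\ell\to0$ as $\ell\to\infty$. Let $v_k=u_k-K(\nu_k)x_k$ and $U=\sum_{k<N'}\E|v_k|^2$. Summing \eqref{ric} gives
\begin{equation}\label{low}
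\mathcal L_j\ge U+\sum_{k<N'}\E\Big[d(\nu_k)+x_{k+1}^\top\big(S(\nu_{k+1})-S(\nu_k)\big)x_{k+1}\Big]-\epsilon_\ell\E|x_{N'}|^2 .
\end{equation}

The deviation $e_k=x_k-\bar x_k$ obeys
\begin{equation}\label{dev}
e_{k+1}=F(\nu_k)e_k+B(K(\nu_k)-K)\bar x_k+Bv_k .
\end{equation}
Thus $e_{k+1}$ is $\F_k$-measurable and $\|e_{k+1}\|_2\le C\sum_{l\le k}\mu^{k-l}(T_l^{-1/2}+\|v_l\|_2)$. By the Cauchy--Schwarz inequality,
\[
\max_{k\le N'}\E|x_k|^2\le C(1+U),\qquad \sum_{k<N'}\|e_{k+1}\|_2/T_k\le C(1+\sqrt U).
\]

Expand $S(\nu_{k+1})$ about $\nu_k$ in \eqref{low}. The term linear in $\eta_k$ has mean zero. The second-order remainder has mean at most $C(T_k^{-3/2}+\beta_k)(1+U)$ in absolute value. Since $x_{k+1}=F\bar x_k+e_{k+1}+w_k$ and $\E[\Delta_k\mid\F_k]=0$, the term linear in $\Delta_k$ has mean
\begin{multline*}
\E\Big[\Delta_k\big(2w_k^\top D(\nu_k)(F\bar x_k+e_{k+1})+w_k^\top D(\nu_k)w_k\big)\Big]\\
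\ge\E[m_k\Delta_k]-CT_k^{-3/2}-C\|e_{k+1}\|_2/T_k .
\end{multline*}
Therefore, with $C$ independent of $\ell$,
\[
\mathcal L_j\ge\sum_{k<N'}\E[d(\nu_k)+m_k\Delta_k]+U-C(1+\sqrt U)-C(\ell^{-1/2}+\epsilon_\ell)(1+U).
\]
For large $\ell$, the terms after the sum are bounded below uniformly in $U$.

Finally, $\E d(\nu_k)=d(\nu_*)-\frac{\gamma_j}2\E(\nu_k-\nu_*)^2+O(T_k^{-3/2})$. The announcements are orthogonal, and $\Delta_i(l)$ occurs in at most $N-t_{ij}(l)$ of the prices $\nu_k$, $k<N'$, of agent $j$. Summing over $j$ and using Lemma \ref{ann}, the cost is at least
\[
N\bar J-\frac12\sum_{i,l}V_i(l)\E\Delta_i(l)^2+\sum_{i,l}\E[m_i(l)\Delta_i(l)]-C=N\bar J+\Gamma+O(1).
\]

\emph{Admissibility.} The algorithm uses only permitted information. The credit that agent $j$ takes for $\Delta_j(k)$ is $\sum_{i\ne j}\gamma_i(N-t_{ji}(k))\Delta_j(k)$, which is exactly what the others are debited. So the final balances add up to $NP$ minus the total energy, and it suffices to show that $b_N\ge0$ for each agent. We have
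\[
\sum_{l\ge k}y_l=\sum_{t=k+1}^{N-1}\Big(\sum_{i\ne j}\gamma_i\sum_{l\ge k:\,t_{ji}(l)\le t}\Delta_j(l)-\gamma_j\sum_{l=k}^{t-1}\eta_l\Big).
\]
By monotonicity of the pattern, the inner sums consist of runs of consecutive announcements, one run per agent, and each run sums to at most $2\delta$ in absolute value. Hence $|\sum_{l\ge k}y_l|\le C\delta T_k$, with $C$ independent of $\delta$. By Lemma \ref{conc}, $b_\tau\ge(P_j-2\epsilon)T_\tau$. Thus $b_N\ge(\epsilon-C\delta)T_\tau\ge0$ for small $\delta$.

\emph{Upper bound.} Fix $j$, and now let $\nu_k=p^{-1}(\pi_k)$ for $k\le\tau$. Lemma \ref{conc}, the tail of the noise, and \eqref{dev} with $v_k=0$ give
\begin{equation}\label{close}
\Pr(\tau\le k)\le Ce^{-cT_k},\qquad \big\|(|\pi_k-P_j|+|x_k-\bar x_k|)1_{\{\tau\ge k\}}\big\|_q\le CT_k^{-1/2}.
\end{equation}

Step 5 has bounded expected cost. Indeed, on $\{\tau=k\}$ we have $x_k=x+w_{k-1}$, where $x$ is $\F_{k-1}$-measurable and $|x|^2\le C\delta T_k$. Take $\delta$ small compared with the $\delta_0$ of Lemma \ref{fall} for $P'=P_j-3\epsilon$. When $|w_{k-1}|^2\le\delta T_k$, use part (a) of that lemma and \eqref{close}. Otherwise use part (b). Each case contributes at most $Ce^{-cT_k}$, which is summable. Since $|x_k|\le CX_k$ up to time $\tau$, this also proves $\E|x_k|^2\le C$.

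Put $\phi(\pi)=d(p^{-1}(\pi))-\pi p^{-1}(\pi)$, so that $\phi'=-p^{-1}$ and $\phi''(P_j)=1/\gamma$. Let $\Phi_k=T_k\phi(\pi_k)+x_k^\top S(\nu_k)x_k$. With $\zeta_k=|u_k|^2-\pi_k$, the increment of $\pi$ is
\begin{equation}\label{inc}
\partial_k:=\pi_{k+1}-\pi_k=\frac{y_k-\zeta_k}{T_{k+1}}=\alpha_k-\gamma\eta_k,\qquad \alpha_k=\frac{V(k)\Delta_k-\zeta_k}{T_{k+1}}-\gamma\Delta_k .
\end{equation}
Since $\E[y_k\mid\F_k]=0$, identity \eqref{ric} shows that on $\{k<\tau\}$ the variable $|x_k|^2+|u_k|^2+\Phi_{k+1}-\Phi_k$ has the same conditional mean as
\[
\mathcal R_k=T_{k+1}\big(\phi(\pi_{k+1})-\phi(\pi_k)-\phi'(\pi_k)\partial_k\big)+x_{k+1}^\top\big(S(\nu_{k+1})-S(\nu_k)\big)x_{k+1}.
\]
Moreover $|x_\tau|^2-\Phi_\tau\le CT_\tau$, and $\E T_\tau\le C$. So the agent's cost is at most
\[
N\phi(P_j)+\sum_{k<N'}\E[\mathcal R_k;k<\tau]+C .
\]

By Taylor's theorem, on $\{k<\tau\}$,
\begin{multline*}
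\mathcal R_k=\frac{T_{k+1}}{2\gamma}\partial_k^2-\phi''(\pi_k)\,\partial_k\,x_{k+1}^\top D(\nu_k)x_{k+1}\\
+O\Big(\partial_k^2\big(T_k|\pi_k-P_j|+T_k|\pi_{k+1}-P_j|+|x_{k+1}|^2\big)\Big).
\end{multline*}
On this event $\|\partial_k\|_q^2\le C(T_k^{-2}+\beta_kT_k^{-1/2})$, so the remainder has mean $O(T_k^{-3/2}+\beta_k)$. Substitute \eqref{inc} in the first two terms. Those linear in $\eta_k$ have mean zero by \eqref{news}. By \eqref{surprise}, \eqref{close} and Lemma \ref{ann}, on $\{k<\tau\}$ the variable $\alpha_k$ differs by $O(T_k^{-3/2})$ in every $\|\cdot\|_q$ from
\[
\bar\alpha_k=(\chi_{k+1}-\chi_k)/T_{k+1}-\gamma\Delta_k .
\]
Using \eqref{close} again, also to remove the indicator of $\{k<\tau\}$, we obtain
\[
\E[\mathcal R_k;k<\tau]=\E\Big[\frac{T_{k+1}}{2\gamma}\bar\alpha_k^2-\frac{\bar\alpha_k\chi_{k+1}}\gamma+\frac{\gamma T_{k+1}}2\eta_k^2\Big]+O(T_k^{-3/2}+\beta_k).
\]
The first two terms in the bracket add up to
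\[
\frac{\chi_k^2-\chi_{k+1}^2}{2\gamma T_{k+1}}+\chi_k\Delta_k+\frac{\gamma T_{k+1}}2\Delta_k^2 .
\]
Here $\E\chi_k^2$ converges geometrically and $\E[\chi_k\Delta_k]=0$. So agent $j$ pays at most $N\phi_j(P_j)+\frac12\sum_k\gamma_jT_{k+1}\E(\Delta_k^2+\eta_k^2)+C$. By orthogonality, the sum over $j$ is at most
\[
N\bar J+\frac12\sum_{i,l}V_i(l)\E\Delta_i(l)^2+C=N\bar J+\Gamma+O(1).\qedhere
\]
\end{proof}

The theorem reduces the design of a schedule to the minimization of $\Gamma$. A \emph{meeting} is a time at which all agents exchange all they know. Put $\kappa_i=\sigma_i^2/(2\gamma_i)$, $\omega_i=\gamma_i/\sum_j\gamma_j$ and
\[
\kappa_{\rm d}=\sum_i\kappa_i,\qquad\kappa_{\rm c}=\sum_i\omega_i\kappa_i,\qquad\psi(s)=\sum_i\kappa_i\log(1-\omega_i+\omega_ie^s).
\]

\begin{cor}
Under Assumption \ref{asm}, the following hold uniformly in $N$, $h$ and $R$.
\begin{enumerate}
\item[(a)] Let $1\le h\le N$. If $t_{ij}(k)=\min(k+h,N)$ for $i\ne j$, or if $h$ divides $N$ and the agents meet at the multiples of $h$, then
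\[
J_N^*=N\bar J+\kappa_{\rm c}\log N+(\kappa_{\rm d}-\kappa_{\rm c})\log h+O(1).
\]
Centralized control is the case $h=1$, and no communication is $h=N$.
\item[(b)] The least cost attainable with at most $R$ scheduled meetings is
\[
N\bar J+(R+1)\,\psi\Big(\frac{\log N}{R+1}\Big)+O(1).
\]
It is attained, up to $O(1)$, by meeting when $\lceil N^{r/(R+1)}\rceil$ steps remain, $r=1,\dots,R$.
\item[(c)] Let $M\ge2$ and $\sigma_i>0$ for some $i$. The cost in (b) stays within a constant of the centralized optimum as $N\to\infty$ if and only if $\log^2N=O(R+1)$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $T=T_{k+1}$ and $\bar\gamma=\sum_j\gamma_j$. In (a), $V_i(k)=\gamma_iT$ for $T<h$, and $1/V_i(k)=1/(\bar\gamma T)+O(h/T^2)$ for $T\ge h$. Sum over $T$.

In (b), let the meetings take place when $s_1\le\dots\le s_R$ steps remain, and put $s_0=1$, $s_{R+1}=N$. For $s_r\le T<s_{r+1}$ we have $V_i(k)=\gamma_iT+(\bar\gamma-\gamma_i)s_r$, with an error $O(1)$ if $r=0$. Errors $O(1)$ in the $V_i(k)$ change $\Gamma$ by $O(1)$. This also covers the rounding up of real $s_r$. Since $1/V_i$ is monotone in $T$, the sum is within $O(1)$ of the integral, and so
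\[
\Gamma=\sum_{r=0}^R\psi\big(\log(s_{r+1}/s_r)\big)+O(1).
\]
As $\psi$ is convex, equal ratios are optimal.

In (c), $\psi''>0$ and $\psi'(0)=\kappa_{\rm c}<\kappa_{\rm d}=\psi'(\infty)$. Hence $\psi(s)-\kappa_{\rm c}s$ is of exact order $\min(s,s^2)$. Up to $O(1)$, the gap is therefore of exact order $\min(\log N,\log^2N/(R+1))$.
\end{proof}

The condition $P_i>P_i^c$ cannot be weakened beyond the case of equality. Without communication, the energies used by the agents are independent, so \eqref{itec} forces deterministic caps $N\pi_i$ with $\sum_i\pi_i\le P$. Agent $i$ then pays at least $N(d_i(\nu)-\nu\pi_i)-o(N)$ for each fixed $\nu\ge0$. Take $\nu$ slightly below $\nu_*$ for this agent and $\nu=\nu_*$ for the others. A total cost $N\bar J+o(N)$ then forces $\limsup\pi_i\le P_i$, and hence $P_i\ge P_i^c$.

\section{THE CRITICAL RATE OF AN UNSTABLE PLANT}\label{seccrit}

In this section there is one plant, and its noise is symmetric. Let $e^{a_1}>\dots>e^{a_r}>1$ be the distinct moduli of the eigenvalues of $A$ outside the unit circle, with $r\ge1$, and put $a_{r+1}=0$. \emph{Level $i$} is the subsystem obeyed by the spectral projection $z^i$ of $x$ on the modes of modulus at least $e^{a_i}$. We assume that the noise of level 1 is not identically zero.

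When a level is fixed, $A,B,w,W$ denote its data. Let $G=\sum_{k\ge1}A^{-k}BB^\top(A^{-k})^\top$. Then $|z|_G^2=z^\top G^{-1}z$ is the infimum of the energies that steer $z$ to zero without noise, and $|\sum_kA^{-k-1}Bu_k|_G^2\le\sum_k|u_k|^2$. Define
\[
\T_\theta f(z)=\inf_u\big\{\theta|u|^2+\log\E e^{f(Az+Bu+w)}\big\},\qquad f_L^\theta=\T_\theta^L(\theta|\cdot|_G^2).
\]
Thus $f_L^\theta(z)$ is the least value of $\log\E\exp\theta(\sum_{k<L}|u_k|^2+|z_L|_G^2)$ over causal inputs, starting from $z$. The \emph{risk-sensitive energy rate} of level $i$ is $\Lambda_i(\theta)=\lim_Lf_L^\theta(0)/L$. Starting from $\bar P_0=0$, define $\theta_i>0$ and $\bar P_i$ by
\begin{equation}\label{rec}
\lambda_i:=\Lambda_i(\theta_i)=2a_i+\theta_i\bar P_{i-1},\qquad \bar P_i=\bar P_{i-1}+\frac{2(a_i-a_{i+1})}{\theta_i}.
\end{equation}

\begin{thm}\label{crit}
Under the assumptions of this section, let the noise be light-tailed, or Gaussian with $r=1$. Then for every $P>0$,
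\[
\lim_{N\to\infty}\frac1N\log\big(1+J(N,NP,0)\big)=\max\{0,\ \lambda_1-\theta_1P,\ \dots,\ \lambda_r-\theta_rP\},
\]
and $P^c=\bar P_r$. For Gaussian noise and $r>1$ we have $\bar P_r\le P^c\le2a_1/\bar\theta$, where $\Lambda_r(\bar\theta)=2a_1$.
\end{thm}

The proof rests on the following lemma.

\begin{lem}\label{pot}
\begin{enumerate}
\item[(a)] The limits $\Lambda_i$ exist and are continuous with values in $(0,\infty]$. The $\theta_i$ and $\bar\theta$ exist and are unique, and $\theta_1\ge\dots\ge\theta_r$. For Gaussian noise put $Z=G/\theta-2\sum_{k\ge1}A^{-k}W(A^{-k})^\top$. If $Z\succ2W$, then
\begin{equation}\label{gauss}
\Lambda(\theta)=\tfrac12\log\det Z-\tfrac12\log\det(Z-2W),
\end{equation}
and $g(z)=z^\top Z^{-1}z$ satisfies $\T_\theta g=g+\Lambda(\theta)$. Otherwise $\Lambda(\theta)=\infty$.
\item[(b)] If $\lambda<\Lambda(\theta)$, there are $L$ and a Lipschitz $H\ge0$ with $\T_\theta^LH\ge H+L\lambda$.
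\item[(c)] Let the noise be light-tailed and $\lambda>\Lambda(\theta)$. For each $C_1>0$ there is a continuous $g$ with $C_1(1+|z|^2)\le g\le C(1+|z|^2)$ and $\T_\theta g\le g+\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{crit}]
Here $\epsilon>0$ is arbitrarily small, and constants may depend on it.

\emph{Lower bound.} We show by induction on $i$, for both classes of noise, that for all $T$ and $b$,
\begin{equation}\label{claim}
1+J(T,b,0)\ge c\exp\big(\lambda_iT-\theta_ib-\epsilon(T+b)\big).
\end{equation}
We may assume that $T+b$ is large. Take $L,H$ from Lemma \ref{pot}(b) at level $i$, with $\theta=\theta_i$ and $\lambda=\lambda_i-\epsilon>0$. Given a policy, let $\tau$ be the first multiple of $L$ at which $|z_\tau|_G>\sqrt b+1$ or $T-\tau<L$. Put
\[
\Xi=\exp\Big(\theta_i\sum_{k<\tau}|u_k|^2-\lambda\tau\Big)\le e^{\theta_ib}.
\]
Optional stopping gives $\E[\Xi e^{H(z_\tau)}]\ge1$. Also $H(z_\tau)\le C(1+\sqrt b+w^*)$, where $w^*=\max_{k<T}|w_k|$. As $\E e^{c|w|^2}<\infty$, the event $Cw^*>\epsilon(T+b)$ contributes at most $1/2$ to this expectation. Hence $\E\Xi\ge ce^{-2\epsilon(T+b)}$.

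Let $T'$ and $b'$ be the time and energy left at $\tau$, and let $Y$ be one plus the conditional expected remaining cost. If $T'\ge L$, then $|z_\tau|_G>\sqrt b+1$, so $|A^{-T'}\E[z_T\mid\F_\tau]|_G\ge1$. Therefore $Y\ge ce^{(2a_i-\epsilon)T'}$, and this is trivial if $T'<L$.

For $i>1$ we also have $Y\ge1+J(T',b',0)$, because $J$ is convex and even in $x$. Apply \eqref{claim} for $i-1$, and take the geometric mean of the two bounds on $Y$, with weight $t=\theta_i/\theta_{i-1}$ on the second. By \eqref{rec}, $t\lambda_{i-1}+2(1-t)a_i=\lambda_i$. Thus
\[
Y\ge c\exp\big(\lambda T'-\theta_ib'-\epsilon b\big)=c\,\Xi\exp\big(\lambda T-\theta_ib-\epsilon b\big).
\]
For $i=1$ this follows from the first bound alone, since $\lambda_1=2a_1$. Taking expectations proves \eqref{claim}, with $3\epsilon$ in place of $\epsilon$. As $\lambda_r=\theta_r\bar P_r$, we also get $P^c\ge\bar P_r$.

\emph{Upper bound.} The strategy gives up the unstable modes one level at a time, slowest first. By Lemma \ref{pot}, choose successively functions $g_i\ge c|z^i|^2$ with $\T_{\theta_i}g_i\le g_i+\lambda_i+\epsilon$ and $g_i(z^i)\ge g_{i-1}(z^{i-1})$. Let $b_k$ be the energy left, and let $s_i=b_k-\bar P_{i-1}T_k$. Start at the highest level $i_0\le r$ with $P\ge\bar P_{i_0-1}$. At level $i$, test whether
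\[
\theta_is_i\ge g_i(z_k^i)+\lambda_i+\epsilon .
\]
If so, apply a minimizer in $\T_{\theta_i}g_i(z_k^i)$. If not, pass permanently to level $i-1$ and test again. At level 0 apply no input.

An applied input satisfies $\theta_i|u_k|^2\le g_i+\lambda_i+\epsilon\le\theta_is_i$. So $s_i\ge0$ always holds at the current level, and the budget is respected. Put $U_i=(\lambda_i+\epsilon)T_k-\theta_ib_k+g_i$. By \eqref{rec},
\[
U_i=(2a_i+\epsilon)T_k-\theta_is_i+g_i,\qquad U_{i-1}=(2a_i+\epsilon)T_k-\theta_{i-1}s_i+g_{i-1}\le U_i .
\]
Hence $e^{U_i}$, taken at the current level and set to zero at level 0, is a supermartingale. When the test fails at level $i$, we have $U_i\ge2a_iT_k-C$.

Let $\tau_i$ be the time at which level $i$ is left. Put $\tau_i=N$ if it is never left, and $\tau_i=0$ for $i>i_0$. Then
\[
\E e^{2a_i(N-\tau_i)}\le1+C\exp\big(N(\lambda_{i_0}-\theta_{i_0}P+\epsilon)\big).
\]
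For $i\le i_0$ this is optional stopping. For $i>i_0$ it holds because $P<\bar P_{i_0}$, so that $2a_i\le\lambda_{i_0}-\theta_{i_0}P$.

Before $\tau_i$ the test ensures $|z^i_k|^2\le CN$, and every input satisfies $|u_k|^2\le NP$. Splitting $x$ into its spectral components gives
\[
\max_k|x_k|^2\le CN^C(1+w^*)^2\sum_{i=1}^re^{2a_i(N-\tau_i)} .
\]
The event $w^*>N$ contributes $o(1)$ to the mean. So the exponent is at most $\max(0,\lambda_{i_0}-\theta_{i_0}P)$, which is zero for $P\ge\bar P_r$.

For Gaussian noise and $r>1$, run the same argument with the single level $z^r$, the parameters $\bar\theta$ and $a_1$, and the function $g$ of Lemma \ref{pot}(a).
\end{proof}

\section{EXAMPLES}\label{secex}

Take $M$ copies of $x(k+1)=\rho x(k)+u(k)+w(k)$ with standard Gaussian noise.

Let $\rho=1$ and $P=Mp$. Then $\phi(p)=p+(1+p)^2/(4p)$, and Assumption \ref{asm} holds for $0<p<1/\sqrt5$. One finds $\gamma=2p^3$ and $\sigma^2=p(1+p^2)$, so $\kappa_i=(1+p^2)/(4p^2)$. Table \ref{tab} evaluates the resulting formulas.

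\begin{table}[h]
\caption{Coefficient of $\log N$ in $J_N^*$ for $\rho=1$, $M=10$, $p=0.1$}\label{tab}
\begin{tabular}{|l|c|}
\hline
No communication, or a fixed number of meetings & $252.5$\\ \hline
A meeting whenever the remaining time halves & $34.7$\\ \hline
Centralized control & $25.25$\\ \hline
\end{tabular}
\end{table}

Now let $\rho>1$. For the joint plant, \eqref{gauss} reads $\Lambda(\theta)=\frac M2\log\frac{1-2\theta}{1-2\theta\rho^2}$. Its critical rate is
\[
P^c(M)=4\log\rho\cdot\frac{\rho^{2+4/M}-1}{\rho^{4/M}-1}.
\]
Without communication the battery must be split in advance, and the total critical rate is $MP^c(1)$. In units of $\rho^2-1$, the least mean power that stabilizes one plant, these two rates tend to $M+2$ and $3M$ as $\rho\downarrow1$. Between them Assumption \ref{asm} fails, and communication makes the difference between subexponential and exponential cost.

\section{CONCLUSION}\label{seccon}

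For independent linear plants that share a pathwise energy budget and satisfy Assumption \ref{asm}, we found the optimal cost to within a constant under every fixed communication pattern. We also gave a strategy that attains it and a meeting schedule that is optimal to the same accuracy. The results concern one constrained interval, starting from rest, and the constant depends on the number of agents. We have not treated coupled dynamics, event-triggered messages or instantaneous input bounds. For Gaussian plants with several unstable moduli we have only bounds on the critical rate.

\appendix
\section*{APPENDIX}

We first record a concentration estimate. Jensen's inequality and the bound $T_{l'+1}/T_{l+1}\le1+l-l'$ for $l'<l$ give, for $k<N$ and $a\in\{2,4\}$,
\begin{equation}\label{conv}
\sum_{l<k}X_l^a/T_{l+1}^2\le C\sum_{l<k-1}|w_l|^a/T_{l+1}^2 .
\end{equation}
Call martingale differences $\xi_l$ \emph{regular} if $\E[e^{s\xi_l}\mid\F_l]\le\exp(Cs^2(1+X_l^2))$ for $|s|\le c$. The noise is sub-Gaussian. So, by the Cauchy--Schwarz inequality, $w_l^\top a_l+w_l^\top D_lw_l-\tr(D_lW)$ is regular whenever $a_l,D_l$ are $\F_l$-measurable, $|a_l|\le CX_l$ and $D_l$ is bounded.

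Regularity is preserved by bounded $\F_l$-measurable factors. It is also preserved by clipping and recentering. Indeed, if $\varphi$ is 1-Lipschitz and $\xi'$ is an independent copy of $\xi$, then
\[
\E e^{s(\varphi(\xi)-\E\varphi(\xi))}\le\E\cosh s(\varphi(\xi)-\varphi(\xi'))\le\E\cosh s(\xi-\xi')=\E e^{s\xi}\,\E e^{-s\xi}.
\]

Let $Z=\sum_{l<k}\xi_l/T_{l+1}$ with $\xi$ regular, and let $|s|\le cT_k$. The exponential supermartingale with parameter $2s$ and the Cauchy--Schwarz inequality give
\[
(\E e^{sZ})^2\le\E\exp\Big(Cs^2\sum_{l<k}(1+X_l^2)/T_{l+1}^2\Big).
\]
By \eqref{conv} and independence, the right side is at most $e^{Cs^2/T_k}$. Thus
\begin{equation}\label{mgf}
\E e^{s|Z|}\le Ce^{Cs^2/T_k}\quad(0\le s\le cT_k),
\end{equation}
and so $\Pr(|Z|>t)\le Ce^{-ct^2T_k}$ for $0<t\le1$. By H\"older's inequality, \eqref{mgf} passes to sums of boundedly many such variables.

\begin{proof}[Proof of Lemma \ref{ann}]
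The martingale property and $|\Delta_k|\le CT_k^{-3/4}$ hold by construction. For large $\ell$ each increment is at most $\delta/2$. The partial sums freeze on leaving $[-\delta/2,\delta/2]$, so they stay in $[-\delta,\delta]$.

The variables $T_{l+1}\Delta_l$ are regular, so freezing by time $k$ has probability at most $Ce^{-cT_k}$. Clipping changes $m_k$ by at most $|m_k|^5/T_k$. Since $m_k$ has conditional mean zero and bounded moments, $\|\hat m_k-m_k\|_q\le C/T_k$. This proves the second estimate, and with it $\|\Delta_k\|_q\le C/T_k$. The third follows from Burkholder's inequality $\|\sum\Delta_l\|_q^2\le C\sum\|\Delta_l\|_q^2$.

For $k<N'$, both $V(k)\E\Delta_k^2$ and $\E[m_k\Delta_k]$ equal $\sigma^2/V(k)+O(T_k^{-2}+\mu^k)$. The terms of $\Gamma$ with $k\ge N'$ add up to $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
The common contraction gives $|x_k|\le CX_k$ for $k\le\tau$. For $k<\tau$, every $l<k$ has $|w_l|^2\le\delta T_{l+1}$, so $X_k^2\le C\delta T_k$. Also $|y_k|\le C\delta T_{k+1}$. By \eqref{inc}, $|\partial_k|\le C(\delta+1/\ell)\le\epsilon$, and hence $\pi_\tau\in I_j$.

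On $\{\tau\ge k\}$ we have $\pi_k-P_j=\sum_{l<k}(y_l-\zeta_l)/T_{l+1}$. For any fixed signs, $\sum_{l<k}\pm y_l/T_{l+1}$ is a combination of the $\Delta_i(l)$, $l<k$, with bounded deterministic coefficients. It therefore satisfies \eqref{mgf}. Khintchine's inequality bounds $Y=(\sum_{l<k}y_l^2/T_{l+1}^2)^{1/2}$ by a constant times the average of $|\sum_{l<k}\pm y_l/T_{l+1}|$ over the signs. By Jensen's inequality, $Y$ satisfies \eqref{mgf} too.

For $l<\tau$ put $\nu_l=p^{-1}(\pi_l)$ and $D_l=D(\nu_l)$. Then
\begin{gather*}
\zeta_l=\xi_l+x_l^\top D_lx_l-x_{l+1}^\top D_lx_{l+1},\\
\xi_l=2w_l^\top D_lF(\nu_l)x_l+w_l^\top D_lw_l-\pi_l ,
\end{gather*}
and $\xi_l1_{\{l<\tau\}}$ is regular. By \eqref{inc}, the matrix $D_l/T_{l+1}-D_{l-1}/T_l$ has norm at most $C(1+X_{l-1}^2+|y_{l-1}|)/T_l^2$. Summation by parts and \eqref{conv} now give, on $\{\tau\ge k\}$,
\[
\Big|\sum_{l<k}\frac{\zeta_l-\xi_l}{T_{l+1}}\Big|\le C\Big(\frac{X_k^2}{T_k}+Y^2+Q\Big),\qquad Q=\sum_{l<k}\frac{1+|w_l|^41_{\{|w_l|^2\le T_{l+1}\}}}{T_{l+1}^2}.
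\]
The terms of $cT_kQ$ are independent, and the $l$th is at most $c(1+|w_l|^2)$. From $e^a\le1+ae^a$ we get $\E e^{cT_kQ}\le\prod_{l<k}(1+CT_k/T_{l+1}^2)\le C$. Every term in the resulting bound on $|\pi_k-P_j|$ thus has the required tail.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fall}]
Choose $P^c<P'''<P''<P'$. Adding an input that steers $x$ to zero in $\dim x$ steps gives, for large $T$,
\[
J\big(T,(\sqrt b+C|x|)^2,x+x'\big)\le2J(T,b,x')+C|x|^2 .
\]
For small $\delta_0$ it therefore suffices to treat $x=0$ with $P''$ in place of $P'$. Part (a) then follows from the definition of $P^c$. For light-tailed noise, (b) follows from $J(T,b,w)\le e^{CT}(1+|w|^2)$, obtained with the zero input.

For Gaussian noise let $s^2=P''/P'''$. Scaling an optimal policy for $J(T,b,x)$ by $s$ gives a policy for the noise $sw_k$, with initial state $sx$ and budget $s^2b$. Realize this noise as $w_k+w_k'$ with independent Gaussian $w_k'$, and average the inputs over $w'$. By convexity the budget still holds and the cost does not increase. Hence $J(T,s^2b,sx)\le s^2J(T,b,x)$.

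The function $y\mapsto\E J(T,b,y+w)$ is convex and even, so $\E J(T,b,w)\le J(T+1,b,0)$. Together these give $\E J(T,P''T,sw)\le e^{o(T)}$. The density of $w$ with respect to the law of $sw$ is at most $Ce^{-c|w|^2}$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pot}]
Suppose first that the noise is light-tailed, and let $h$ be a large multiple of a quadratic Lyapunov function for a stabilizing gain. Using that gain and $h(y+w)\le(1+t)h(y)+(1+1/t)h(w)$ with small $t$, we find $c_0>0$ such that
\begin{equation}\label{drift}
\T_\theta h\le h-|z|^2+c_0 .
\end{equation}
Taking $h\ge\theta|z|_G^2$ shows that $f_L^\theta(0)\le Lc_0$.

(a) Without noise, $\sum_{k<L}|u_k|^2+|z_L|_G^2-|z|_G^2$ is a nonnegative quadratic form in $(z,u)$. The noise adds an affine term. So $f_L^\theta-\theta|\cdot|_G^2$ is convex, and by symmetry it is even. Hence
\begin{equation}\label{super}
f_L^\theta(z)\ge\theta|z|_G^2+f_L^\theta(0).
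\end{equation}
It follows that $f_L^\theta(0)$ is superadditive, and $\Lambda(\theta)=\sup_Lf_L^\theta(0)/L\ge\theta\E|w|_G^2>0$. Jensen's inequality shows that $\Lambda(\theta)/\theta$ is nondecreasing. Also $\Lambda_i\ge\Lambda_{i-1}$, since an input that steers $z^i$ to zero does the same for $z^{i-1}$.

If $e(u)$ is convex, then $t\log\E e^{e(u)/t}$ is jointly convex in $(t,u)$. So $t\Lambda(1/t)$ is convex. For light-tailed noise it is finite, and therefore continuous.

For Gaussian noise and $Y\succ2W$, a Gaussian integral and completion of squares show that $\T_\theta$ maps $z^\top Y^{-1}z$ to
\[
z^\top\tilde Y^{-1}z+\tfrac12\log\frac{\det Y}{\det(Y-2W)},\qquad A\tilde YA^\top=Y-2W+BB^\top/\theta .
\]
Starting from $G/\theta$, the iterates decrease to the fixed point $Z$. This proves the assertions when $Z\succ2W$.

Consider the first $\theta$ at which $Z-2W$ is singular. There $\ker Z\subseteq\ker(Z-2W)$, and each determinant vanishes to the order of the dimension of its kernel. The fixed point equation shows that $(A^{-1})^\top$ maps $\ker Z$ into $\ker(Z-2W)\cap\ker B^\top$. Equal kernels would thus contradict controllability. So $\Lambda$ tends to infinity at this point, and by monotonicity it is infinite from there on.

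Now $(\Lambda_i(\theta)-2a_i)/\theta$ increases continuously from $-\infty$, strictly while it is finite. For $i=1$ it eventually becomes positive. For $i>1$ its value at $\theta_{i-1}$ is at least $(\lambda_{i-1}-2a_i)/\theta_{i-1}=\bar P_{i-1}$. This gives the existence, uniqueness and ordering of the $\theta_i$. The argument for $\theta_1$ also gives $\bar\theta$.

(b) Choose $\theta'<\theta$ with $\Lambda(\theta')>\lambda$, and $t\in(0,1)$ with $(1-t)^2\theta\ge(1+t)\theta'$. Choose $L$ with $f_L^{\theta'}(0)>L\lambda$ and $|A^{-L}z|_G\le\frac t2|z|_G$ for all $z$. For $n\ge1$, let $H_n$ equal $\theta'|z|_G^2$ for $|z|_G\le n$ and continue along the tangent line as a function of $|z|_G$.

For any policy, $|z|_G\le(\E\sum_{k<L}|u_k|^2)^{1/2}+\frac t2|\E z_L|_G$. So either $\E\sum_{k<L}|u_k|^2\ge(1-t)^2|z|_G^2$ or $|\E z_L|_G\ge2|z|_G$. In both cases Jensen's inequality gives $\T_\theta^LH_n\ge(1+t)H_n$. This is at least $H_n+L\lambda$ outside a ball that does not depend on $n$.

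By monotone convergence and coercivity in $u$, the continuous functions $\T_{\theta'}^LH_n$ increase to $f_L^{\theta'}$. By \eqref{super} and compactness, for large $n$ they exceed $\theta'|z|_G^2+L\lambda\ge H_n+L\lambda$ on the ball. Since $\T_\theta\ge\T_{\theta'}$, we may take $H=H_n$.

(c) Take $h\ge C_1|z|^2$ satisfying \eqref{drift}, and $\theta'>\theta$ with $\Lambda(\theta')<\lambda$. Put $t=\sqrt{\theta'/\theta}$. Choose $L_0$ such that each $z'$ can be steered to zero in $L_0$ noiseless steps with energy at most $t|z'|_G^2$.

For $|z|^2\le c_0$, add two inputs. The first steers $z$ to zero with bounded energy. The second is optimal for $f_{L-L_0}^{\theta'}(0)$, followed by the open-loop input just described for its own final state. The energy of the sum is at most $t$ times that of the second input, plus a constant. The state at time $L$ depends only on the last $L_0$ disturbances, which are independent of the inputs. Thus $\T_\theta^Lh\le L\Lambda(\theta')+C<L\lambda$ on this ball, for large $L$.

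Put $h_0=h$ and $h_{j+1}=\max(h-n,\T_\theta h_j)$. These functions are convex and lie between $h-n$ and $h+jc_0$. By dominated convergence, $h_L$ decreases to $\T_\theta^Lh$ as $n\to\infty$. So for large $n$ we have $h_L<L\lambda$ on the ball, while $h_1\le h$ outside it. Hence $\min_{1\le j\le L}(h_j-j\lambda)\le h_0$. The function $g=\min_{0\le j<L}(h_j-j\lambda)$ then satisfies
\[
\T_\theta g\le\lambda+\min_{1\le j\le L}(h_j-j\lambda)\le g+\lambda .
\]
Since $g-h$ is bounded, adding a constant to $g$ completes the proof.
\end{proof}

\end{document}
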